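# A Statistical-Computational Gap For Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits whose item rewards are independent Gaussians. We construct explicit decision sets on which linear maximization, exact budgeted linear maximization and the Graves-Lai problem are all tractable, yet no efficient learner is close to statistically optimal. Suppose that some injective function is exponentially hard to invert. Then, up to logarithms, requiring polynomial time multiplies the minimax regret by at least $m^{1/4}$, where $m$ is the size of a decision. It multiplies the instance-dependent regret and the sample complexity by $m$. Subexponential hardness, as conjectured for factoring, already gives polynomial gaps for the last two.

## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks at most $m$ items out of $d$, from a known family $\mathcal X$ of decisions. It sees a noisy reward for each item picked and earns their sum. Since $\mathcal X$ is usually exponentially large, algorithms are judged on both regret and running time.

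Much work has gone into controlling both. CUCB [3] needs one linear maximization per round. ESCB [4, 5] exploits independence between items, and AESCB [2] and boosted Thompson sampling [6] obtain comparable guarantees efficiently. RegretMED [9] adapts to the Gaussian width of $\mathcal X$ using only linear maximization.

The best possible regret as the horizon $T$ tends to infinity is described by the Graves-Lai problem [7, 8]. Cuvelier, Combes and Gourdin [1] solve this problem in polynomial time when budgeted linear maximization is tractable and the convex hull of $\mathcal X$ has a compact description. Tzeng et al. [10] pursue the analogous goal for best arm identification at high confidence.

These results suggest that efficiency has no statistical cost once the right offline problems are tractable. Asymptotic results cannot settle this question, which motivates [1]: when $T$ is exponential in $d$, time polynomial in $T$ suffices to enumerate $\mathcal X$. The question concerns shorter horizons, in particular those polynomial in $d$.

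**Our contribution.** We prove that efficiency can have a polynomial statistical cost, even when every optimization problem considered in [1] is tractable. The decision set is fixed and known, and the lower bounds allow unlimited preprocessing. On our sets CUCB is optimal among efficient algorithms, up to logarithms and under exponential hardness, while an inefficient algorithm is polynomially better. To our knowledge, this is the first such separation for the minimax regret of stochastic semi-bandits.

Several ideas come from earlier work. Hazan and Koren [11] separate optimization from adversarial online learning. Codes and one-way functions separate efficient from unrestricted sample complexity in PAC learning [12, 13], where the learner does not choose its measurements. Subsampling items at several scales appears in [14], and estimating a value more cheaply than an optimizer underlies the adaptivity gap of [15]. We use a randomized multilevel estimator in the style of [16], and sandwiching polynomials in the style of [17, 18].

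Section 2 gives the model and Section 3 recalls the Graves-Lai problem. Section 4 states the main result and the steps of its proof. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model

### 2.1 Semi-Bandits with Independent Gaussian Rewards

We identify a decision $x\in\mathcal X\subset\{0,1\}^d$ with a set of items. The unknown parameter is $\theta\in[0,1]^d$. In round $t$ the learner selects $x(t)\in\mathcal X$ and observes an independent $\mathcal N(\theta_i,1/2)$ variable for each $i\in x(t)$. The gaps and the regret are
$$\Delta_x=\max_{y\in\mathcal X}\theta^\top y-\theta^\top x,\qquad R(T,\theta)=\mathbb E\sum_{t=1}^T\Delta_{x(t)} .$$
The smallest positive gap is $\Delta_{\min}$. The *value* of a family of sets is the largest total mean of its members. The notation $\tilde O$ hides a fixed power of $\ln(dT)$, or of $\ln(d/\varepsilon)$ in sample complexity bounds.

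### 2.2 Optimization Problems

For rational $v$ and $u\in\mathbb N^d$, the offline problems of [1] are the following maximizations over $\mathcal X$:

- $P_{LM}$: maximize $v^\top x$.
- $P_{BLM}$: maximize $v^\top x$ subject to $u^\top x\ge t$.
- $P_{IM}$: maximize $v^\top x+\sqrt{u^\top x}$.

As in [1], running times may be polynomial in $\|u\|_\infty$.

### 2.3 Algorithms, Regret, and Complexity

The *size* of a learning algorithm is the number of gates of a randomized Boolean circuit implementing all its rounds. It is at least the number of rounds. The circuit may depend arbitrarily on $\mathcal X$ and $T$. An algorithm running in time $\mathrm{poly}(d,T)$ has size $\mathrm{poly}(d,T)$.

| | Worst-case regret | Regret on the hard instances | Rounds to find an $\varepsilon$-optimal decision |
|---|---|---|---|
| CUCB | $\sqrt{mdT}$ | $md/\Delta_{\min}$ | $md/\varepsilon^2$ |
| Lower bound, efficient algorithms | $\sqrt{mdT}$ | $md/\Delta_{\min}$ | $md/\varepsilon^2$ |
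| Upper bound, unlimited computation | $m^{1/4}\sqrt{dT}$ | $d/\Delta_{\min}$ | $d/\varepsilon^2$ |

*Table 1: Rates on the sets of Theorem 1, up to logarithms, under exponential hardness.*

## 3 Graves-Lai Formulation: The Asymptotic Benchmark

Let $\mathcal I$ be the set of items that belong to no optimal decision. The Graves-Lai problem $P_{GL}$ is
$$C(\theta)=\min_{\alpha\ge0}\sum_{x\in\mathcal X}\alpha_x\Delta_x\quad\text{subject to}\quad \sum_{i\in\mathcal I}\frac{x_i}{w_i}\le\Delta_x^2\ \ \forall x\in\mathcal X,\qquad w=\sum_{x\in\mathcal X}\alpha_xx .$$
Any algorithm with regret $T^{o(1)}$ for all real parameters has regret at least $(1-o(1))C(\theta)\ln T$, and asymptotically optimal algorithms are built by solving $P_{GL}$ [1, 4, 7, 8]. We use $C(\theta)$ only as a benchmark. Our proofs do not rely on these asymptotic results.

## 4 Main Result

### 4.1 Assumptions

**Assumption 1 (Injective One-Way Function).** There are $\beta>0$, a function $s=s(k)$ with $k^\beta\le s\le k$, and injective maps $f:\{0,1\}^k\to\{0,1\}^{2k}$ given by circuits of size $\mathrm{poly}(k)$, with the following property. For large $k$, no circuit of size $2^s$ recovers $z$ from $f(z)$ for all $z$.

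This is a worst-case assumption. The output length is no restriction, since a random linear hash to $2k$ bits preserves injectivity with positive probability. Multiplication of two primes is conjectured to give $s=k^\beta$ for some $\beta>0$. The map $z\mapsto zP$ on a suitable elliptic curve is conjectured to give $s=\Omega(k)$, which we call exponential hardness.

### 4.2 Main Result

**Theorem 1.** Let Assumption 1 hold. There is an absolute constant $\kappa>0$ such that, for every large power of two $k$, the set $\mathcal X$ of Section 4.3 has $m=3k$, $d=\Theta(m^4)$ and the following properties. Here *efficient* means of size at most $2^{\kappa s}$.

(*Offline problems*) $P_{LM}$, $P_{BLM}$ and $P_{IM}$ are exactly solvable in polynomial time. For $\theta\in\mathbb N^d$, a feasible solution of $P_{GL}$ with cost at most $C(\theta)+\delta$ is computable in time $\mathrm{poly}(d,\|\theta\|_\infty,1/\delta)$.

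(*Minimax regret*) Let $T\ge m^2d$. The algorithm BEVE of Figure 1 satisfies
$$\sup_\theta R(T,\theta)=\tilde O\big(m^{1/4}\sqrt{dT}\big),$$
while every efficient algorithm satisfies
$$\sup_\theta R(T,\theta)=\Omega\big(\sqrt{sdT/\ln m}\big).$$

(*Instance-dependent regret*) For $\Delta\in(0,1/2]$ there is a distribution $\Pi_\Delta$ over parameters with $\Delta_{\min}=\Delta$ and $C(\theta)=\Theta(d/\Delta)$, such that the following holds for $T\ge m^2d/\Delta^2$. BEVE has regret $\tilde O(C(\theta))$ at each of these parameters. Every efficient algorithm with $\sup_\theta R(T,\theta)<\Delta T/8$ satisfies
$$\mathbb E_{\theta\sim\Pi_\Delta}R(T,\theta)=\Omega\Big(\frac{s}{\ln m}\cdot\frac d\Delta\Big).$$

(*Sample complexity*) Let $2^{-k}\le\varepsilon\le1/4$. To output a decision of gap at most $\varepsilon$ with probability $0.9$ for every $\theta$, a budget of $\tilde O(d/\varepsilon^2)$ rounds suffices. Efficient algorithms need $\Omega(sd/(\varepsilon^2\ln m))$ rounds.

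The condition $\sup_\theta R<\Delta T/8$ plays the role of uniform goodness. BEVE satisfies it and does not know $\Delta$. Thus the Graves-Lai bound is attainable on these instances at polynomial horizons, up to logarithms, but not efficiently.

There is no conflict with efficient bounds of leading order $d\,\mathrm{polylog}(m)\ln T/\Delta_{\min}$, because their lower-order terms dominate at these horizons. The minimax gap is polynomial when $s\ge k^{1/2+\Omega(1)}$, and the other two gaps are polynomial for every $\beta>0$.

### 4.3 Step 0: The Decision Set

Let $q=k^2$, $n=k^3$ and $h=7k/8$. For $Q\in\{k,q\}$, let $E_Q=[k]\times\mathbb F_Q$ and fix distinct points $\pi_1,\dots,\pi_k\in\mathbb F_Q$.

Cut a string $y\in\{0,1\}^{3k}$ into pieces of $\log_2Q$ bits, padding with zeros. Use these pieces, constant term first, as the coefficients of a polynomial $P_y$ over $\mathbb F_Q$. Its degree is below $k/2$. The Reed-Solomon *codeword* of $y$ is
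$$\Gamma_Q(y)=\{(\ell,P_y(\pi_\ell)):\ell\in[k]\}.$$

A $k$-subset of $E_Q$ is *close* to a codeword if they share more than $h$ items. Distinct codewords share fewer than $k/2$ items, so a set is close to at most one. That codeword can be found in polynomial time. Keep one symbol of the set at each position $\ell$, filling empty positions arbitrarily. This leaves fewer than $k/4$ errors, which Reed-Solomon decoding corrects.

Identify $\{0,1\}^k$ with $\mathbb F_{2^k}$, and let $S(z,r)=\Gamma_q(rz,z,r)$. Labels are assigned to $k$-subsets as follows:

- A set $A\subset E_k$ has label $c\in\{0,1\}^{3k}$ if it is close to $\Gamma_k(c)$.
- A set $B\subset E_q$ has label $(r,f(z))$ if it is close to $S(z,r)$.
- Other sets have no label.

Labels are computable in polynomial time. By injectivity of $f$, each label corresponds to at most one set $S(z,r)$.

A *block* consists of two copies of $E_k$ and one copy of $E_q$. Its decisions are the triples $(A_1,A_2,B)$ of $k$-subsets of these three parts, **except those in which all three sets have the same label**. We call $(A_1,A_2)$ the *key*. The set $\mathcal X$ is the union of $k+1$ blocks on disjoint items, numbered $0,\dots,k$. Hence $m=3k$ and $kn\le d\le2kn$.

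Suppose that the best key in a block has label $(r,f(z))$. The value of the block then depends on whether its best third part is close to $S(z,r)$. An optimizer knows all the means and can check this by decoding. A learner that inverts $f$ can check it by measuring $S(z,r)$ directly. An efficient learner must first locate many of the good items.

### 4.4 Step 1: Solving the Offline Problems

**Proposition 1.** One can maximize $v^\top x$ over $\{x\in\mathcal X:u^\top x=t\}$ in time polynomial in $d$, $\|u\|_\infty$ and the bit length of $v$. Moreover, the first part of Theorem 1 holds.

### 4.5 Step 2: Learning with Unlimited Computation

The main point is that the value of a block can be estimated in $\tilde O(n/\varepsilon^2)$ rounds, a factor $k$ below the number that CUCB uses to optimize it.

Each block is a union of *components* of the form
$$\mathcal F\times\{B\subset E_q:|B|=k,\ |B\cap S|\le h\}.$$
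In the *main component*, $\mathcal F$ consists of the keys whose two sets do not share a label, and $S=\emptyset$. In *component $c$*, $\mathcal F$ consists of the keys whose two sets both have label $c$. There $S=S(z,r)$ if $c=(r,f(z))$ for some $z$, and $S=\emptyset$ otherwise. Finding this $S$ is where we invert $f$.

The next two guarantees hold on a high-probability event specified in Section 6.2. They concern accuracies $\varepsilon\in[1/T,1]$.

**Proposition 2.** Given a component, one can estimate its value within $\varepsilon$ and find an $\varepsilon$-optimal key in $\mathcal F$ by playing $\tilde O(n/\varepsilon^2)$ of its decisions. The regret relative to the value of the component is $\tilde O(n\sqrt k/\varepsilon)$.

**Proposition 3.** One can estimate the value of a block within $\varepsilon$ by playing $\tilde O(n/\varepsilon^2)$ of its decisions. The regret relative to the value of the block is $\tilde O(n\sqrt k/\varepsilon+kn)$.

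> **Input:** horizon $T$. Set $\varepsilon^\star=k^{1/4}\sqrt{d/T}$ and activate all blocks.
>
> For $\varepsilon=1,1/2,1/4,\dots$:
>
> 1. Estimate the value of each active block within $\varepsilon$, using Proposition 3.
> 2. Deactivate the blocks whose estimate is more than $2\varepsilon$ below the largest.
> 3. Leave the loop if one block remains or $\varepsilon\le\varepsilon^\star$.
>
> Run CUCB on any active block. Stop whenever $T$ rounds have been played.

*Figure 1: Block Elimination by Value Estimation (BEVE).*

### 4.6 Step 3: Lower Bounds for Efficient Algorithms

**Lemma 1.** There is a distribution $\nu$ on $\{0,1\}^k$ such that no randomized circuit of size $2^{s/3}$ recovers $z\sim\nu$ from $f(z)$ with probability above $2^{-s/3}$.

We now define $\Pi_\Delta$. Put $\mu=16\Delta/k$. In block $0$, fix a decision $x^0$, give its items mean $1/2+47\mu/48$, and give the other items mean $0$.

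For each block $j\ge1$, independently draw $z_j\sim\nu$ and a uniform $r_j$, and let $c^j=(r_j,f(z_j))$. Mark the codeword $\Gamma_k(c^j)$ in both key parts and $S(z_j,r_j)$ in the third part. Marked items have mean $1/2+\mu$ and the others have mean $1/2$.

**Proposition 4.** Under $\Pi_\Delta$, the decision $x^0$ is optimal, $\Delta_{\min}=\Delta$, all decisions outside block $0$ have gaps in $[\Delta,47\Delta]$, and $C(\theta)=\Theta(d/\Delta)$.

Replacing $S(z_j,r_j)$ by a random set makes block $j$ optimal. We show that this replacement is hard to detect.

For $a\in\mathbb F_q^k$, its *graph* is $\{(\ell,a_\ell):\ell\in[k]\}$. Let $a(z,r)$ be the word with graph $S(z,r)$. For absolute constants $\kappa_0,c_0>0$, set
$$D=2\lfloor\kappa_0s/\log_2k\rfloor .$$
A *probe* is a randomized circuit that receives a label $c$, adaptively requests at most $c_0Dq/\mu^2$ observations of single items of $E_q$, and then accepts or rejects. Item $(\ell,b)$ has law $\mathcal N(1/2+\mu\mathbf 1\{a_\ell=b\},1/2)$. Let $P(c,a)$ be the acceptance probability, and let $\bar P(c)$ be its average over uniform $a$.

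**Proposition 5.** Let $\kappa_0,c_0$ be small enough and $2^{-2k}\le\mu\le1/2$. For $z\sim\nu$, uniform $r$ and $c=(r,f(z))$, every probe of size at most $2^{\kappa_0s}$ satisfies
$$\mathbb E\,P(c,a(z,r))\ge\mathbb E\,\bar P(c)-0.1 .$$

A probe may measure every item, so we cannot argue that it reads only a few symbols. Instead we bound its acceptance probability from below by a polynomial of degree $2D$ in the symbols. Each nonconstant Fourier character of this polynomial is a hard-core bit of $f$. Section 6.10 deduces Theorem 1.

## 5 Conclusion

Tractability of the Graves-Lai problem and of exact budgeted maximization does not imply that near-optimal learning is tractable. Under exponential hardness, no efficiently attainable regret bound describes the minimax regret of every decision set up to logarithms. This includes the Gaussian width bound of [9].

Our sets are built for the purpose, and we do not claim that their convex hulls have compact descriptions. It remains open whether paths or matchings exhibit a gap, and whether the minimax gap can exceed $m^{1/4}$.

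## 6 Proofs

### 6.1 Proof of Proposition 1

Enumerate the blocks and the splits $t=t_1+t_2+t_3$. In part $i$, dynamic programming over cardinality and $u$-weight finds the best $k$-subset $O_i$ of $u$-weight $t_i$, if one exists. If $(O_1,O_2,O_3)$ is a decision, it is optimal for this split.

Otherwise the three sets share a label $c$, and decoding gives the unique codeword with that label in each part. A set has label $c$ exactly when it contains more than $h$ items of this codeword. One more counter in the dynamic program therefore finds the best set $O_i'$ of weight $t_i$ that is not labelled $c$, if one exists.

Replacing a single $O_i$ by $O_i'$ gives a decision. Every decision with this split has some part $i$ not labelled $c$, so it is no better than the $i$-th replacement. This proves the first claim. Taking $u=0$ solves $P_{LM}$, and enumerating $t$ solves $P_{BLM}$ and $P_{IM}$.

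For $P_{GL}$ we use the reduction to item variables from [1], together with the ellipsoid method. The set $\mathcal I$ is computable by linear maximization, and we may assume it is nonempty. For $w\in\mathbb R^{\mathcal I}$, define
$$\phi(w)=\min\Big\{\sum_x\alpha_x\Delta_x:\ \alpha\ge0,\ \sum_x\alpha_xx_i\ge w_i\ \ \forall i\in\mathcal I\Big\}.$$
The dual constraints $\sum_{i\in\mathcal I}y_ix_i\le\Delta_x$ are separated by linear maximization. By the equivalence of separation and optimization [20], $\phi(w)$ and a sparse minimizer are computable in polynomial time.

Put $K=m\|\theta\|_\infty$. The function $\phi$ is convex and $K$-Lipschitz in $\ell_1$. Since positive gaps are at least $1$, it satisfies $\phi(w)\ge\max_iw_i$. Moreover, $C(\theta)$ is the minimum of $\phi$ over
$$\mathcal W=\Big\{w>0:\ \sum_{i\in\mathcal I}x_i/w_i\le\Delta_x^2\ \ \forall x\in\mathcal X\Big\}.$$
This convex set is upward closed and contains $(m,\dots,m)$. We may thus restrict it to $[0,2mdK]^{\mathcal I}$, where it contains a known unit cube. Membership is decided by the first claim, with $u=\theta$ and $v_i=\mathbf 1\{i\in\mathcal I\}/w_i$.

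A convex function with an evaluation oracle can be approximately minimized in polynomial time over a convex body with a membership oracle and known inner and outer balls [20, Section 4.3]. Use accuracy $\delta/\mathrm{poly}(d,K)$, and add that accuracy to every coordinate of the output. This restores feasibility and gives cost at most $C(\theta)+\delta$. ∎

### 6.2 Technical Lemma: Confidence Bounds

Let $\Lambda$ be a large constant multiple of $\ln(dT)$, and draw the successive observations of each item in advance. The average of $N$ specified consecutive observations is within $\sqrt{\Lambda/N}$ of the mean, except with probability $2e^{-\Lambda}$.

Our procedures use $\mathrm{poly}(dT)$ observations, even if run past the horizon. We require this inequality for every such run of consecutive observations. We also require the $\mathrm{poly}(dT)$ Bernstein bounds of Section 6.3, each of which fails with probability at most $2e^{-\Lambda}$. All these events hold with probability at least $1-1/(mT)$. Failure adds at most $1$ to the regret, so we assume them in all upper bounds.

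CUCB gives item $i$ the interval $[l_i,u_i]$ with endpoints equal to its empirical mean $\pm\sqrt{\Lambda/N}$, or $[0,1]$ if it is unobserved. It plays a maximizer $x$ of $u^\top x$. The interval $[l^\top x,u^\top x]$ contains both $\theta^\top x$ and the value of the family. Call its length the *width* of the round.

**Lemma 2.** Run CUCB on a family of sets of size at most $3k$ over $n'$ items. The widths of any $\tau$ rounds sum to at most $n'+4\sqrt{3\Lambda kn'\tau}$.

*Proof.* An item played $M_i$ times in these rounds contributes at most $1+\sum_{N=1}^{M_i}2\sqrt{\Lambda/N}\le1+4\sqrt{\Lambda M_i}$. Apply Cauchy-Schwarz with $\sum_iM_i\le3k\tau$. ∎

If the positive gaps are at least $\Delta$, a run with regret $R$ has at most $R/\Delta$ suboptimal rounds. Lemma 2 applied to those rounds gives $R=O(n'+\Lambda kn'/\Delta)$.

### 6.3 Proof of Proposition 2

We obtain error $O(\Lambda^2\varepsilon)$, which suffices after rescaling $\varepsilon$.

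We maintain a subfamily $\mathcal F'\times\mathcal B$ of the component that contains all its optimal decisions, where
$$\mathcal B=\{B\subset W:|B|=p,\ |B\cap S|\le g\}.$$
The means in $W$ will lie in an interval of length $\eta$, so the second factor costs at most $p\eta$ per round. Initially $\mathcal F'=\mathcal F$ and $(W,p,g,\eta)=(E_q,k,h,1)$. Whenever $g=0$, we delete $S$ from $W$.

The family $\mathcal B$ consists of the bases of a matroid. If $p\ge1$, every subset of $W\setminus S$ of size at most $p$ extends to a base, and so does every single item of $W\cap S$. Hence $\lceil n/p\rceil+k\le3n/p$ bases cover $W$.

**Narrowing phases.** While $\eta\sqrt p>\varepsilon$, estimate all means in $W$ within $\gamma=\eta/16$. This takes $O(\Lambda n/(p\eta^2))=O(\Lambda n/\varepsilon^2)$ rounds. The second factor incurs regret $O(\Lambda n/\eta)=O(\Lambda n\sqrt k/\varepsilon)$.

Let $t=\max_{B\in\mathcal B}\min_{i\in B}\hat\theta_i$. Let $B^\star$ be any optimal base and $i_0$ its item of smallest mean. A maximum-weight base also maximizes the minimum weight, so $|\theta_{i_0}-t|\le\gamma$. Apply the following rules.

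1. Suppose at least $g$ items of $W\cap S$ have estimates above $t+2\gamma$. Then $|B^\star\cap S|=g$, since otherwise one of them could profitably replace $i_0$. Move the choice of $g$ items from $W\cap S$ into $\mathcal F'$ as a new product factor. Replace $(W,p,g)$ by $(W\setminus S,p-g,0)$.

2. Delete the remaining items with estimates below $t-2\gamma$. Their means are below $\theta_{i_0}$, so they are not in $B^\star$.

3. Move the remaining items with estimates above $t+4\gamma$ into $\mathcal F'$ as compulsory items, updating $p$ and $g$.

To justify rule 3, suppose that such an item $i$ is not in $B^\star$. Swapping it with $i_0$ must be infeasible, so $i\in S$ and $|B^\star\cap S|=g$, with $g$ as at the start of the phase. By optimality, these $g$ items have means at least $\theta_i>t+3\gamma$. Rule 1 would then have applied and removed $i$, a contradiction.

The remaining means lie in $[t-3\gamma,t+5\gamma]$, so we halve $\eta$. There are $O(\Lambda)$ phases.

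**Final phase.** Now the second factor costs at most $p\eta\le\sqrt k\,\varepsilon$ per round. It remains to estimate its value in $\tilde O(n/\varepsilon^2)$ rounds, and we may assume $p\ge1$.

Write $\mathrm{top}_j$ for the sum of the $j$ largest means in a set. The value of $\mathcal B$ is the maximum, over feasible $j$, of
$$\mathrm{top}_j(W\setminus S)+\mathrm{top}_{p-j}(W\cap S).$$
Estimating each mean in $W\cap S$ within $\varepsilon/k$ takes $O(\Lambda k^3/\varepsilon^2)=O(\Lambda n/\varepsilon^2)$ rounds and handles the second term.

For the first term, let $L=\lceil\log_2p\rceil$. For $0\le\ell\le L$, let
$$\eta_\ell=\varepsilon/\sqrt{p2^\ell},\qquad n_\ell=\lceil4\Lambda/\eta_\ell^2\rceil .$$
Give each $i\in W\setminus S$ an independent level $L_i\in\{0,\dots,L\}$ with $\mathbb P(L_i\ge\ell)=2^{-\ell}$, and observe it at least $n_{L_i}$ times. By Bernstein's inequality, $O(n2^{-\ell}+\Lambda)$ items reach level $\ell$. Observing them $p$ at a time takes $O(\Lambda^2n/\varepsilon^2)$ rounds per level, because $p2^\ell\le2k^2\le n$.

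Let $\bar Y_i^\ell$ be the average of the first $n_\ell$ pre-drawn observations of $i$, counted from the start of this phase. Put
$$y_i^\ell=\max_{\ell'\le\ell}\big(\bar Y_i^{\ell'}-\eta_{\ell'}/2\big).$$
These numbers are nondecreasing in $\ell$, and $\theta_i-\eta_\ell\le y_i^\ell\le\theta_i$. For each multiple $t$ of $\varepsilon/p$ in $[0,2]$, define the observable quantity
$$Z_i(t)=(y_i^0-t)^++\sum_{\ell=1}^{L}2^\ell\,\mathbf 1\{L_i\ge\ell\}\big[(y_i^\ell-t)^+-(y_i^{\ell-1}-t)^+\big].$$
It is nonnegative and vanishes if $\theta_i\le t$. Given the pre-drawn observations, its expectation is $(y_i^L-t)^+$, which is within $\varepsilon/p$ of $(\theta_i-t)^+$. Its $\ell$-th summand is at most $2^\ell\eta_{\ell-1}\le2\varepsilon$ and has variance at most $2^\ell\eta_{\ell-1}^2=2\varepsilon^2/p$.

Let $I_j$ consist of the $j\le p$ best items of $W\setminus S$. Bernstein's inequality at each level gives, for all $j$ and all grid points $t$,
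$$\Big|\sum_{i\in I_j}Z_i(t)-\sum_{i\in I_j}(\theta_i-t)^+\Big|=O(\Lambda^2\varepsilon).\tag{1}$$
For $j\ge1$, we estimate $\mathrm{top}_j(W\setminus S)$ by
$$\min_t\Big\{jt+\sum_{i\in W\setminus S}Z_i(t)\Big\}.$$
Dropping the items outside $I_j$ and using (1) shows that this is at least $\mathrm{top}_j-O(\Lambda^2\varepsilon)$. For the converse, take the smallest grid point $t\ge\min_{i\in I_j}\theta_i$. Only items of $I_j$ contribute, and $\sum_{i\in I_j}\max(\theta_i,t)\le\mathrm{top}_j+\varepsilon$. So the error is $O(\Lambda^2\varepsilon)$.

**The first factor.** In parallel, choose the member of $\mathcal F'$ by CUCB, restarted in each phase. This family involves at most $2k^2+2k\le3k^2$ items. Each phase has $\tilde O(n/\varepsilon^2)$ rounds, so Lemma 2 bounds the regret of this factor by $\tilde O(n/\varepsilon)$.

Extend the final phase to at least $\Lambda n/\varepsilon^2$ rounds. By Lemma 2, one of them has width $O(\varepsilon)$. That round gives the value of $\mathcal F'$ within $O(\varepsilon)$ and an $O(\varepsilon)$-optimal member. Since $\mathcal F$ is a product factor of $\mathcal F'$, its key is $O(\varepsilon)$-optimal in $\mathcal F$. ∎

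### 6.4 Proof of Proposition 3

Let $V$ be the value of the block and $V_0$ that of its main component.

**Claim.** Let $(\hat A_1,\hat A_2)$ be an $\varepsilon_0$-optimal key of the main component. If $V>V_0+\varepsilon_0$, then $V$ is attained in the component named by the label of $\hat A_1$ or of $\hat A_2$.

Take an optimal decision $(A_1,A_2,B)$. It is outside the main component, so $A_1$ and $A_2$ share a label $c$. Suppose that neither $\hat A_1$ nor $\hat A_2$ has label $c$. Then $(A_1,\hat A_2)$ and $(\hat A_1,A_2)$ are both main keys. If $M$ is the value of the main keys, the key $(A_1,A_2)$ has total mean at most $2M-(M-\varepsilon_0)$. The main component allows every $B$, so $V\le V_0+\varepsilon_0$. This proves the claim.

Keep a list of components. Each has an accuracy $\varepsilon_c$ and an estimate $\hat V_c$ from Proposition 2, and is evaluated at accuracy $1$ on insertion. Start with the main component. After each of its evaluations, insert the components named by the labels in the returned key, if they are new.

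By the claim, $\max_c(\hat V_c+2\varepsilon_c)\ge V$ after every such update. Repeatedly select a maximizer $c$. If $\varepsilon_c\le\varepsilon/2$, return $\hat V_c$, which is within $\varepsilon$ of $V$. Otherwise halve $\varepsilon_c$ and evaluate $c$ again.

There are $O(\Lambda)$ components, each evaluated $O(\Lambda)$ times, which bounds the number of rounds. An initial evaluation costs $\tilde O(kn)$. A selected component has value at least $V-3\varepsilon_c$, so its next evaluation has regret $\tilde O(n\sqrt k/\varepsilon_c+\varepsilon_c\cdot n/\varepsilon_c^2)$ relative to $V$. Summing proves the proposition. ∎

### 6.5 Proof of Lemma 1

Suppose that no such distribution exists. Repeatedly take $\nu$ uniform on the inputs not yet inverted. Fixing random bits gives a deterministic circuit of size $2^{s/3}$ that inverts a fraction $2^{-s/3}$ of them. After $\lceil k2^{s/3}\rceil$ steps no input remains.

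Run all these circuits and check their answers using $f$. This inverts every input with size $2^{2s/3}\mathrm{poly}(k)\le2^s$, contradicting Assumption 1. ∎

### 6.6 Proof of Proposition 4

The mean of $x^0$ is $3k/2+47\Delta$. A decision of block $j\ge1$ has a part not labelled $c^j$, so it contains at most $3k-k/8$ marked items. This number is attained. The means of these decisions therefore lie in $[3k/2,3k/2+46\Delta]$, with the upper end attained. A decision of block $0$ with $t$ items outside $x^0$ has gap at least $t/2$. This proves the statements on gaps.

Two disjoint subsets of $E_k$ cannot share a label. Hence each block is covered by $n/k$ decisions whose third parts partition $E_q$. Give these decisions weight $4$ in block $0$ and weight $m/\Delta^2$ elsewhere. This is feasible for $P_{GL}$ and costs $O(d/\Delta)$.

Conversely, let $B$ be one of these third parts in a block $j\ge1$. Its constraint and Cauchy-Schwarz give $\sum_{i\in B}w_i\ge k^2/(47\Delta)^2$. Sum over the partition and divide by $k$. The total weight of the decisions in block $j$ is then at least $n/(47\Delta)^2$. Each has gap at least $\Delta$, so $C(\theta)\ge kn/(47^2\Delta)$. ∎

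### 6.7 Technical Lemma: A Polynomial Lower Bound

**Lemma 3.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $D\ge2$ be even. Let $\xi_\ell\in[-1,16]$ be finitely many independent centered variables with $\sum_\ell\mathbb E\xi_\ell^2\le c_1D$. Write $e_j$ for their elementary symmetric polynomials, and set
$$p_1=\sum_\ell\xi_\ell,\quad p_2=\sum_\ell\xi_\ell^2,\quad\rho^2=\frac{p_1^2}{D^2}+\frac{p_2}D,\quad G=\sum_{j<D}e_j-2(9\rho)^D .$$
Then $G$ is a polynomial of degree at most $D$ in $\xi$, $G\le\prod_\ell(1+\xi_\ell)$ pointwise, and $\mathbb EG\ge0.99$.

*Proof.* The degree bound holds because $D$ is even. For the pointwise bound we may assume $\rho>0$. For complex $\zeta$,
$$\Big|\prod_\ell(1+\zeta\xi_\ell)\Big|=\prod_\ell\big(1+2\xi_\ell\,\mathrm{Re}\,\zeta+|\zeta|^2\xi_\ell^2\big)^{1/2}\le e^{|\zeta||p_1|+|\zeta|^2p_2/2}.$$
Cauchy's estimate on the circle $|\zeta|=1/\rho$ gives $|e_j|\le e^{3D/2}\rho^j$.

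If $\rho\le1/2$, then $\sum_{j\ge D}|e_j|\le2(9\rho)^D$, and the bound follows. If $\rho>1/2$, then $\sum_{j<D}|e_j|\le2(2e^{3/2}\rho)^D\le2(9\rho)^D$. In that case $G\le0$, while the product is nonnegative.

For the expectation, put $t=400$. Since $\xi_\ell$ is bounded and centered, both $\mathbb Ee^{\pm t\xi_\ell}$ and $\mathbb Ee^{t^2\xi_\ell^2}$ are at most $1+C\,\mathbb E\xi_\ell^2$ for an absolute $C$. For small $c_1$ we obtain $\mathbb Ee^{\pm tp_1}\le e^{D/2}$ and $\mathbb Ee^{t^2p_2}\le e^{D/2}$. The inequality $y^j\le(j/e)^je^y$, valid for $y\ge0$, then gives
$$\mathbb E(|p_1|/D)^D\le2t^{-D},\qquad\mathbb E(p_2/D)^{D/2}\le t^{-D}.$$
Thus $\mathbb E\rho^D\le3(\sqrt2/t)^D$. Since $e_0=1$ and $\mathbb Ee_j=0$ for $j\ge1$, we get $\mathbb EG\ge1-6(9\sqrt2/400)^2\ge0.99$. ∎

### 6.8 Technical Lemma: The Posterior of a Probe

Fix $c$ and run a probe on a uniform word $a$. We record an enlarged transcript $\mathcal T$. It contains the probe's random bits and observations, together with some disclosures that the probe ignores.

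Each item starts *open*, with score $X=0$. An observation $Y$ of an open item adds the log-likelihood ratio $2\mu(Y-1/2)-\mu^2$ to its score. When $|X_{\ell,b}|$ first exceeds $1$, the item is *closed*, its score is frozen, and we disclose whether $a_\ell=b$.

Position $\ell$ becomes *exposed* if this answer is yes, or if more than $q/2$ of its items are closed. We then disclose $a_\ell$ and freeze all scores at this position. Let $J$ be the final set of exposed positions, and let $a^{\mathcal T}_\ell$ be their disclosed symbols.

**Lemma 4.** Relative to the uniform law, the posterior density of $a$ is
$$H_{\mathcal T}(a)=\prod_{\ell\in J}q\,\mathbf 1\{a_\ell=a_\ell^{\mathcal T}\}\prod_{\ell\notin J}\big(1+\xi_\ell(a_\ell)\big),$$
where each $\xi_\ell:\mathbb F_q\to[-1,16]$ has mean zero. For small enough $c_0$, with probability at least $0.99$,
$$|J|+\sum_{\ell\notin J}\operatorname{Var}\xi_\ell\le c_1D.\tag{2}$$
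Here the means and variances of the $\xi_\ell$ are under the uniform law.

*Proof.* Put $w_{\ell,b}=e^{X_{\ell,b}}$ for open items and $w_{\ell,b}=0$ for closed ones. Observations of closed items or exposed positions have a law determined by the earlier transcript. By Bayes' rule, the posterior is therefore a product at every time, and is proportional to $w_{\ell,\cdot}$ at each unexposed position.

At an unexposed position, the average $\bar w_\ell$ is at least $1/(2e)\ge1/6$. Hence $\xi_\ell=w_{\ell,\cdot}/\bar w_\ell-1$ lies in $[-1,16]$.

Let $\psi(X)=\cosh X-1$ and $\Psi=\sum_{\ell,b}\psi(X_{\ell,b})$. Given $a$ and the past, a score increment has law $\mathcal N(\pm\mu^2,2\mu^2)$. One observation thus increases $\Psi$ in expectation by at most $(e^{2\mu^2}-1)\cosh1\le5\mu^2$. At the end of the run,
$$\mathbb E\Psi\le5c_0Dq .$$
For $|X|>1$, we have $\psi(X)\ge1/2$ and $e^X\le6\psi(X)$. We now bound three contributions to (2).

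- When an item closes, at least $q/2-1$ others are open at its position. The conditional probability of a yes is at most $6e^X/q\le36\psi(X)/q$. So the expected number of positions exposed by a yes is at most $36\,\mathbb E\Psi/q$.

- At most $2\Psi$ items close. So at most $4\Psi/q$ positions are exposed by the other rule.

- At an unexposed position, $(w_{\ell,b}-1)^2\le6\psi(X_{\ell,b})$. For closed items this follows from $\psi\ge1/2$, and for open items from $(e^X-1)^2=2e^X\psi(X)$. So $\sum_{\ell\notin J}\operatorname{Var}\xi_\ell\le216\Psi/q$.

The left side of (2) has expectation at most $1280c_0D$. Markov's inequality with $c_0=c_1/128000$ finishes the proof. ∎

### 6.9 Proof of Proposition 5

We use the Goldreich-Levin theorem [19] in the following form, which holds for any distribution of $z$. Suppose a randomized circuit of size $M$, given $f(z)$ and an independent uniform $\omega\in\{0,1\}^k$, guesses $\omega^\top z\bmod2$ with probability at least $1/2+\eta$. Then a circuit of size $\mathrm{poly}(M,k,1/\eta)$ recovers $z$ with probability at least $(\eta/k)^{O(1)}$.

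Circuits read finitely many bits of each observation. Our reductions sample Gaussians, evaluate exponentials and compare the results with thresholds. Since $\mu\ge2^{-2k}$, a number of precision bits polynomial in $k$ and the circuit size changes all probabilities and expectations below by at most $2^{-k}$. We neglect this error.

**A low-degree lower bound.** If $\mathcal T$ satisfies (2), define $G_{\mathcal T}$ by replacing the second product in $H_{\mathcal T}$ with the polynomial of Lemma 3. Otherwise put $G_{\mathcal T}=0$.

In both cases $G_{\mathcal T}\le H_{\mathcal T}$. Each term of $G_{\mathcal T}$ involves at most $2D$ positions, and $|G_{\mathcal T}|\le k^{O(D)}$. When (2) holds, its mean under the uniform law is at least $0.99$.

Let $\mathrm{acc}(\mathcal T)\in\{0,1\}$ indicate acceptance. By Bayes' rule, for **every** word $a$,
$$P(c,a)=\mathbb E_{\mathcal T}[\mathrm{acc}(\mathcal T)H_{\mathcal T}(a)]\ge\mathbb E_{\mathcal T}[\mathrm{acc}(\mathcal T)G_{\mathcal T}(a)]=\sum_\chi g_c(\chi)\chi(a).\tag{3}$$
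Here $\mathcal T$ is generated from an independent uniform word. The sum runs over the $k^{O(D)}$ additive characters of $\mathbb F_q^k$ that involve at most $2D$ positions. The coefficients are $g_c(\chi)=\mathbb E_{\mathcal T}[\mathrm{acc}(\mathcal T)\widehat G_{\mathcal T}(\chi)]$, where the hat denotes a Fourier coefficient. The constant coefficient satisfies
$$g_c(1)\ge0.99(\bar P(c)-0.01)\ge\bar P(c)-0.02 .$$

Suppose that the proposition fails. Averaging (3) at $a=a(z,r)$ yields a fixed character $\chi\ne1$ with
$$\big|\mathbb E_{z,r}[g_c(\chi)\,\chi(a(z,r))]\big|\ge k^{-O(D)} .$$

**Predicting the character.** Given only $c$, a circuit can draw its own uniform word and simulate $\mathcal T$. It can compute $\widehat G_{\mathcal T}(\chi)$ by expanding $k^{O(D)}$ terms. It then outputs a random sign with mean $\mathrm{acc}(\mathcal T)\widehat G_{\mathcal T}(\chi)$, divided by a fixed bound $k^{O(D)}$ on $|G_{\mathcal T}|$. After a possible global sign change, this predicts $\chi(a(z,r))$ with advantage $k^{-O(D)}$.

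**Inverting $f$.** Write $\chi(a)=(-1)^{\mathrm{Tr}\sum_\ell\gamma_\ell a_\ell}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$ and between $1$ and $2D$ of the $\gamma_\ell$ are nonzero. The Vandermonde determinant shows that $\sum_\ell\gamma_\ell\pi_\ell^j\ne0$ for some $j<2D$. So $\chi$ depends nontrivially on the first $2D$ coefficients of the encoding polynomial.

For $\kappa_0\le1/8$, these coefficients occupy $4D\log_2k\le k$ bits, all of which belong to $rz$. Consequently
$$\chi(a(z,r))=(-1)^{\lambda_1(rz)+\lambda_2(z)+\lambda_3(r)}$$
for $\mathbb F_2$-linear forms $\lambda_1,\lambda_2,\lambda_3$ with $\lambda_1\ne0$.

Define $\omega(r)$ by $\omega(r)^\top z=\lambda_1(rz)+\lambda_2(z)$. The form $z\mapsto\lambda_1(rz)$ is nonzero whenever $r\ne0$, so $r\mapsto\omega(r)$ is an affine bijection. Given $f(z)$ and a uniform $\omega$, we can therefore recover $r$, run the predictor on $c=(r,f(z))$, and remove the known sign $(-1)^{\lambda_3(r)}$. This predicts $\omega^\top z$ with advantage $k^{-O(D)}$.

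Since $k^D\le2^{2\kappa_0s}$, the Goldreich-Levin theorem gives an inverter of size $2^{O(\kappa_0s)}$ with success probability $2^{-O(\kappa_0s)}$. The implied constants are absolute. For small $\kappa_0$ this contradicts Lemma 1. ∎

### 6.10 Proof of Theorem 1

The offline claims are Proposition 1.

**Upper bounds.** BEVE never deactivates an optimal block. After the phase at accuracy $\varepsilon$, every active block has value within $4\varepsilon$ of the optimum.

The first phase costs $\tilde O(kd)$. A later phase uses only blocks within $8\varepsilon$ of the optimum, so by Proposition 3 it costs $\tilde O(d\sqrt k/\varepsilon+kd)$. Every phase has $\varepsilon\ge\varepsilon^\star/2$. By Lemma 2, the final run of CUCB costs at most $4\varepsilon^\star T+\tilde O(n+\sqrt{knT})$. For $T\ge m^2d$, the total is
$$\tilde O\big(d\sqrt k/\varepsilon^\star+kd+\varepsilon^\star T+\sqrt{dT}\big)=\tilde O\big(m^{1/4}\sqrt{dT}\big).$$

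Now let $\theta$ be in the support of $\Pi_\Delta$, with $T\ge m^2d/\Delta^2$. Then $\varepsilon^\star\le\Delta/8$. The loop therefore ends with only block $0$ active, at some $\varepsilon\ge\Delta/8$. The other blocks are played $\tilde O(d/\Delta^2)$ times, at cost at most $47\Delta$ each. Evaluating block $0$ and then running CUCB on it cost $\tilde O(kn/\Delta)$. By Proposition 4, the total is $\tilde O(C(\theta))$.

For the sample complexity, take $\Lambda=\Theta(\ln(d/\varepsilon))$ and evaluate every block within $\varepsilon/4$. Run CUCB for $\tilde O(kn/\varepsilon^2)$ rounds on the block with the best estimate. Return a decision from a round of width at most $\varepsilon/2$, which exists by Lemma 2. This uses $\tilde O(d/\varepsilon^2)$ rounds.

**A change of measure for efficient algorithms.** Let $2^{-k}\le\Delta\le1/2$, and put
$$\tau=\Big\lfloor\frac{c_0Dq}{k\mu^2}\Big\rfloor=\Big\lfloor\frac{c_0Dn}{256\Delta^2}\Big\rfloor .$$
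For $j\ge1$, let $N_j$ be the number of rounds spent in block $j$. Define $\Pi_\Delta^j$ like $\Pi_\Delta$, except that the marked set in the third part of block $j$ is the graph of an independent uniform word.

This graph is close to $S(z_j,r_j)$ with probability at most $2^kq^{-7k/8}\le0.01$. Otherwise the three marked sets form a decision of mean $3k/2+48\Delta$. Every decision outside block $j$ then has gap at least $\Delta$. Call such a parameter *favorable to $j$*.

Let $\mathcal E$ be either the event $\{N_j>\tau\}$, or its union with the event that the final output lies in block $j$. We turn the learner into a probe for $\mathcal E$. Hard-wire the parameters of the other blocks, simulate the key parts of block $j$ from $c^j$, and request the observations of its third part. Accept as soon as the learner selects block $j$ for the $(\tau+1)$-th time. If this never happens, decide $\mathcal E$ at the end of the run.

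This probe requests at most $k\tau\le c_0Dq/\mu^2$ observations. Its size is polynomial in $d$ and the size of the learner, hence at most $2^{\kappa_0s}$ for small $\kappa$. Applying Proposition 5 and averaging over the other blocks gives
$$\mathbb P_{\Pi_\Delta}(\mathcal E)\ge\mathbb P_{\Pi^j_\Delta}(\mathcal E)-0.11 .\tag{4}$$

**Regret lower bounds.** Let $T\ge Dd/\Delta^2$, so that $\tau\le T/2$. An efficient algorithm has $T\le2^k$, which ensures $\Delta\ge2^{-k}$.

Suppose that $\sup_\theta R(T,\theta)<\Delta T/8$. At a parameter favorable to $j$, the regret is at least $(\Delta T/2)\,\mathbb P(N_j\le\tau)$. Hence $\mathbb P(N_j>\tau)\ge3/4$ at that parameter. By (4),
$$\mathbb P_{\Pi_\Delta}(N_j>\tau)\ge0.99\cdot0.75-0.11\ge1/2 .$$
Summing over the $k$ blocks yields
$$\mathbb E_{\Pi_\Delta}R(T,\theta)\ge k\Delta(\tau+1)/2=\Omega(Dd/\Delta).$$
Since $D=\Theta(s/\ln m)$ and $D\le m^2$, this is the instance-dependent lower bound.

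For the minimax bound, choose $\Delta=\sqrt{Dd/T}$, which is at most $1/2$ when $T\ge m^2d$. Either the worst-case regret is at least $\Delta T/8$, or the last display applies. Both alternatives give $\Omega(\sqrt{DdT})$.

**Sample complexity lower bound.** Take $\Delta=2\varepsilon$, and suppose that an efficient algorithm succeeds with a budget of at most $k(\tau+1)/10$ rounds. Then some $j\ge1$ has $\mathbb P_{\Pi_\Delta}(N_j>\tau)\le0.1$.

Let $\mathcal E$ be the event that $N_j>\tau$ or the output lies in block $j$. Under $\Pi_\Delta$ such an output is wrong, so $\mathbb P_{\Pi_\Delta}(\mathcal E)\le0.2$. At a parameter favorable to $j$, every correct output lies in block $j$, so $\mathbb P_{\Pi_\Delta^j}(\mathcal E)\ge0.99\cdot0.9$. This contradicts (4). The budget must therefore exceed $k(\tau+1)/10=\Omega(sd/(\varepsilon^2\ln m))$. ∎
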